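# A computational phase transition for co-exposure maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-exposure maximization asks for disjoint seed sets for two campaigns, with budgets $k_r\le k_b$, that maximize the expected number of users reached by both. Tu, Aslay and Gionis gave a greedy algorithm with guarantee $\Theta(1/k_b)$ and proved hardness of approximation beyond $1-1/e$. We study how far these bounds can be improved on undirected networks of fixed maximum degree $\Delta\ge3$ in which every edge has the same fixed rational probability $p\in(0,1)$.

For equal budgets we find a sharp threshold. If $p(\Delta-1)\le1$, the greedy algorithm achieves a constant ratio. If $p(\Delta-1)>1$, no polynomial-time algorithm achieves ratio $(\log n)^{-\gamma}$, for an absolute constant $\gamma>0$, unless P = NP.

Above the threshold we prove two further results. The $\Theta(1/k_b)$ guarantee of the greedy algorithm is tight for all budgets. When budgets may differ, these networks are as hard to approximate as arbitrary directed networks with campaign-specific probabilities, up to a constant factor and a polynomial change in size, under randomized reductions. Our main tool is a simulation of one-way influence by barely supercritical percolation.

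## 1 Introduction

A platform that hosts two opposing campaigns may want its users to hear both. Tu, Aslay and Gionis [24] formalized this goal as *co-exposure maximization* (CoEM). Their objective is not submodular, so they run a greedy algorithm, Pairs-Greedy, on a submodular lower bound defined on pairs of seeds. Its guarantee, $1/((1+2\lceil k_b/k_r\rceil)k_r)$, deteriorates as the budgets grow, while their hardness bound is the constant $1-1/e$. They ask whether the guarantee can be improved.

The general problem allows one-way edges, unbounded degrees, and different probabilities for the two campaigns. One may hope that the difficulty disappears when friendships are mutual, degrees are bounded, and all edges have the same probability. In this paper we show that, for equal budgets, this hope is justified exactly up to the percolation threshold $1/(\Delta-1)$ of the $\Delta$-regular tree. For example, at $p=0.1$, Pairs-Greedy has a constant ratio on networks of maximum degree 11. At maximum degree 12, no polynomial-time algorithm has a constant ratio unless P = NP.

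Above the threshold we also give examples on which the analysis of Pairs-Greedy is tight. With unrestricted budgets, we give a randomized reduction from the general problem that loses only a constant factor. An approximation algorithm for these restricted networks is therefore an approximation algorithm for all networks.

Two obstacles stand in the way of such lower bounds. A reduction usually makes the host reach valuable communities through intermediaries, but in an undirected network the host can seed a community directly. Moreover, influence flows back from a community to all its intermediaries.

We overcome the first obstacle with communities that are *barely supercritical*. Such a community has a large live component, yet each member belongs to it only with a small probability $\Theta(\epsilon)$. An outsider with many weak ties to the community is then a much better seed than any member. We overcome the second obstacle by splitting each intermediary into many weak copies. Finally, we reproduce the resulting finely tuned network with bounded degree and a single probability $p$, which is possible whenever $p(\Delta-1)>1$.

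All proofs are given in the supplementary material that follows the references.

## 2 Related work

Seed selection under the independent-cascade model goes back to Kempe et al. [10]. For a single campaign, undirected networks are known to help: Khanna and Lucier [11] show that the greedy algorithm beats $1-1/e$ on them, although the problem remains APX-hard [21]. Gadgets that imitate directed edges have been built for other diffusion models, namely nonsubmodular thresholds [20] and linear thresholds [22]. Those gadgets rely on activation rules that independent cascades do not have.

Our dichotomy resembles the one for counting independent sets, where the computational threshold is also a threshold of the regular tree [25, 23]. The proofs are unrelated. For the easy side we use a correlation inequality in the manner of Lemonnier et al. [12], applied to the non-backtracking recursion of Karrer et al. [9]. The hard side borrows the marking argument of Aizenman and Barsky [1], the sprinkling argument of Alon et al. [2], and the weighted second moment of Lyons [14]. Our reduction from label cover uses the collision value of Dinur and Steurer [6] and bundles vertices as in Moshkovitz's fortification [17].

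Closest to our work are the lower bounds for exposure to several campaigns. Garimella et al. [7] count the users who see both campaigns or neither, and obtain a constant ratio. Becker et al. [3] prove that the extension to three or more campaigns is as hard as Densest $k$-Subgraph. Their instances are directed and have campaign-specific probabilities. For CoEM itself, the best published lower bound we know is the $1-1/e$ bound of [24], whose instances are directed and have unbounded degree. We obtain a superconstant bound under the same assumption, P ≠ NP, on undirected networks of bounded degree with one probability.

## 3 Problem definition

**Ingredients.** The input is a directed graph on $n$ nodes, a red and a blue probability on each arc, and positive integer budgets $k_r\le k_b$. Each arc is *live* in each color independently, with the given probability. A campaign reaches the nodes to which there is a live path of its color from its seeds. Let $F(S,T)$ be the expected number of nodes reached by both red seeds $S$ and blue seeds $T$.

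**Problem 3.1** (CoEM [24]). *Maximize $F(S,T)$ over disjoint sets with $|S|\le k_r$ and $|T|\le k_b$. The optimum is denoted by* OPT.

**Undirected networks.** A network is *undirected* if every edge has one probability, used in both directions and by both campaigns. A cascade needs to try each edge at most once. It therefore has the same distribution as the union of the seeds' components when each undirected edge is live independently. Write $u\leftrightarrow S$ for a live connection, and let $\pi_u(S)=\Pr[u\leftrightarrow S]$. Since the campaigns are independent,
$$F(S,T)=\sum_u\pi_u(S)\,\pi_u(T).$$

Throughout, we fix an integer $\Delta\ge3$ and a rational $p\in(0,1)$, and put $d=\Delta-1$. The class $\mathcal U(\Delta,p)$ consists of the undirected networks with maximum degree at most $\Delta$ and probability $p$ on every edge. Positive constants $c,C$ and all asymptotic notation may depend on $\Delta$ and $p$.

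**The pair surrogate.** For a set $X$ of ordered pairs of nodes, let $g(X)$ be the expected number of nodes co-exposed by at least one pair of $X$. The set $X$ is *feasible* if:

- it has at most $k_b$ pairs, with distinct blue nodes;
- it uses at most $k_r$ red nodes, each in at most $\lceil k_b/k_r\rceil$ pairs;
- no node is both red and blue.

Pairs-Greedy [24] repeatedly adds a feasible pair of largest marginal gain in $g$, breaking ties arbitrarily. The co-exposure of its seeds is at least $g(X)$.

**Tools.** We use two standard inequalities for increasing events [8]. Harris's inequality gives $\Pr[\bigcup_iE_i]\le1-\prod_i(1-\Pr[E_i])$. The BK inequality bounds the probability that events occur on disjoint edge sets by the product of their probabilities.

If $e_1,e_2,e_3$ are the elementary symmetric polynomials of numbers $x_i\in[0,1]$, then Bonferroni's inequality and $3e_3\le e_1e_2$ give
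$$1-\prod_i(1-x_i)\le e_1-(1-e_1/3)\,e_2.\tag{1}$$
We also use $1-e^{-x}\ge\min\{1,x\}/2$ for $x\ge0$.

## 4 Theoretical analysis

We begin with the easy side. At the critical point, the expected spread of one seed can be unbounded. Nevertheless, the sum of the squared exposure probabilities stays linear in the number of seeds.

**Lemma 4.1.** *If $p(\Delta-1)\le1$, then every seed set $S$ in a network of $\mathcal U(\Delta,p)$ satisfies $\sum_u\pi_u(S)^2\le19|S|$.*

This bound removes the factor $k_r$ from the guarantee of [24].

**Theorem 4.2.** *If $p(\Delta-1)\le1$, then Pairs-Greedy has ratio $\Omega(\sqrt{k_r/k_b})$ on $\mathcal U(\Delta,p)$. If $p(\Delta-1)<1$, it has ratio $\Omega(1)$ for all budgets. A deterministic linear-time algorithm achieves the same bounds.*

For equal budgets the ratio is thus constant up to and including the threshold. Our next result shows that this range cannot be extended.

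**Theorem 4.3.** *There is an absolute constant $\gamma>0$ with the following property. If $p(\Delta-1)>1$ and P ≠ NP, then no polynomial-time algorithm has ratio $(\log n)^{-\gamma}$ on $\mathcal U(\Delta,p)$, even when $k_r=k_b$.*

We next turn to the analysis in [24]. Lemma 4.6 there bounds OPT by $k_r\max_Xg(X)$, and Theorem 4.9 there gives Pairs-Greedy a ratio of at least $1/(5k_b)$. Both bounds are tight up to constants above the threshold, without any complexity assumption.

**Theorem 4.4.** *Let $p(\Delta-1)>1$. For all $k_r\le k_b$ there are networks in $\mathcal U(\Delta,p)$, of size polynomial in $k_b$, on which respectively*

*(a)* $\mathrm{OPT}\ge c\,k_r\,g(X)$ *for every feasible $X$;*

*(b) every execution of Pairs-Greedy has co-exposure at most* $(C/k_b)\,\mathrm{OPT}$.

When the budgets are unrestricted, the class $\mathcal U(\Delta,p)$ carries the full difficulty of the problem.

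**Theorem 4.5.** *Let $p(\Delta-1)>1$, and let $\alpha$ be non-increasing. Suppose a polynomial-time algorithm has ratio $\alpha(n)$ on $\mathcal U(\Delta,p)$ for all budgets. Then a randomized polynomial-time algorithm has expected ratio $c\,\alpha(n^C)$ on all directed networks with campaign-specific probabilities.*

The same reduction transfers lower bounds for Densest $k$-Subgraph. We use two hypotheses.

- The *Satisfiability Hypothesis* says that, for every $\eta>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\eta}})$ [16].
- The *Strongish Planted Clique Hypothesis* says that, for some $\eta\in(0,1/2)$, no $N^{o(\log N)}$-time algorithm detects a planted $N^\eta$-clique in $G(N,1/2)$ [15].

**Corollary 4.6.** *Let $p(\Delta-1)>1$, and consider polynomial-time algorithms on $\mathcal U(\Delta,p)$ with unrestricted budgets.*

*(a) Under the Satisfiability Hypothesis, none has ratio $2^{-(\log n)^{1-\eta}}$, for any $\eta>0$.*

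*(b) Under the Strongish Planted Clique Hypothesis, none has ratio $\omega(1)/k_r$ as $k_r\to\infty$.*

Part (b) is tight. By submodularity in the red seeds, one optimal red seed retains a $1/k_r$ fraction of OPT. Trying every red seed and choosing the blue seeds greedily therefore gives ratio $\Omega(1/k_r)$.

## 5 Constructions

In this section we assume $pd>1$. All our lower bounds come from one simulation theorem, whose input describes a one-way flow of influence.

**Definition 5.1** (Blueprint). *A blueprint has sets $I$ of sources, $J$ of gates, and $U\ne\emptyset$ of targets. The gates are partitioned into sets $J_v$, $v\in U$. There are rational weights $\delta_j\ge0$ with $\sum_{j\in J_v}\delta_j\le1$, and rational couplings $a_{ij}\in[0,1]$. For $S,T\subseteq I$, let*
$$\phi_v(S)=\sum_{j\in J_v}\delta_j\min\Big\{1,\sum_{i\in S}a_{ij}\Big\},\qquad \Phi(S,T)=\sum_{v\in U}\phi_v(S)\phi_v(T).$$
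*With $a_i=\sum_ja_{ij}$ and $A=\sum_ia_i$, the leak of the blueprint is $\Lambda=(1+A)\sum_ia_i^2$.*

The leak will bound the backward flow through sources. Replacing every source by $K$ copies with couplings $a_{ij}/K$ divides the leak by $K$.

We first realize a blueprint with arbitrary degrees and probabilities. Let $1/\epsilon$ be an integer and $m=\epsilon^{-5}$. A *hub* is a clique on $m$ nodes with edge probability $(1+\epsilon)/m$.

**Lemma 5.1.** *There is an absolute constant $\epsilon_0\in(0,1/2]$ such that, for $\epsilon\le\epsilon_0$, a hub has the following properties.*

*(a) If nodes are marked independently with probability $h\le\epsilon^2$, a given node is connected to a marked node with probability at most $6\epsilon$.*

*(b) The expected size $\chi$ of the component of a given node is at most $125\epsilon^2m$.*

*(c) With probability at least $1/2$, some component has at least $\epsilon m$ nodes.*

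Given a blueprint, define an undirected network $H$. It has one node for each source, a hub $Q_j$ for each gate, and a hub $Q_v$ for each target. Put $\kappa=1/250$ and add the following edges.

- Source $i$ is joined to each node of $Q_j$ with probability $a_{ij}/(\epsilon m)$.
- For $j\in J_v$, each node of $Q_j$ is joined to each node of $Q_v$ with probability $\kappa\delta_j/(\epsilon m)^2$. We call these edges *bridges*.

**Lemma 5.2.** *Let $k\ge1$, $\Lambda\le\lambda\le1$ and $\epsilon\le\min\{\epsilon_0,\lambda/(2k)\}$. For every target $v$ and every $z\in Q_v$, the network $H$ satisfies*

*(a) $\pi_z(S)\ge c\,\epsilon\,\phi_v(S)$ for all $S\subseteq I$;*

*(b) $\pi_z(Z)\le C\epsilon\,(\phi_v(Z\cap I)+\lambda)$ for all sets $Z$ of at most $2k$ nodes with $z\notin Z$.*

Next we pass to bounded degree. The building blocks come from expanders of large girth.

**Lemma 5.3.** *There is a constant $\beta>0$ such that, for every sufficiently large power $L$ of $d$, the following networks of $\mathcal U(\Delta,p)$, each with $O(L)$ nodes, can be constructed in deterministic polynomial time.*

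*(a) A core. It has $L$ terminals of degree two. With probability at least $1-e^{-\beta L}$, some live component contains at least $\beta L$ terminals.*

*(b) A bulk. It has a root $o$ of degree $d$, and $\sum_u\Pr[u\leftrightarrow o]^2\ge cL$.*

Hubs are sensitive to small changes in their probabilities, so a constant-factor imitation of each edge would not suffice. The proof of the next lemma imitates every edge to inverse-polynomial accuracy.

**Lemma 5.4.** *Let $H$ be an undirected network on $N$ nodes with rational probabilities at most $1/2$, and let $\mathcal A$ be a set of its nodes. Write $F_H(S,T)=\sum_{z\in\mathcal A}\pi_z(S)\pi_z(T)$. In deterministic polynomial time one can construct $G\in\mathcal U(\Delta,p)$ with $N^{O(1)}$ nodes, and an integer $L'\ge1$, with the following properties.*

*(a) Each node $x$ of $H$ has two representatives $x^r,x^b$ in $G$, all distinct, and $F_G(S^r,T^b)\ge L'(cF_H(S,T)-1)$ for all $S,T$.*

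*(b) Each node of $G$ is assigned one node, or two adjacent nodes, of $H$. If $\bar Z$ is the set of nodes assigned to $Z$, then $F_G(Z,Z')\le L'(CF_H(\bar Z,\bar Z')+1)$ for all $Z,Z'$.*

Combining the two steps gives the simulation theorem.

**Theorem 5.5.** *Let $p(\Delta-1)>1$. There are constants $c_1,C_1>0$ with the following property. Given a blueprint, an integer $k\ge1$, and a rational $\lambda\in(0,1]$ with $\lambda\ge\Lambda$, one can construct $G\in\mathcal U(\Delta,p)$ and a number $W\ge\lambda^{-2}$ such that:*

*(a) for all $S,T\subseteq I$ there are disjoint sets $Z,Z'$ of sizes $|S|,|T|$ with*
$$F_G(Z,Z')\ge W(c_1\Phi(S,T)-\lambda^2);$$

*(b) from any sets $Z,Z'$ of at most $k$ nodes each, one can compute $S,T\subseteq I$ with $|S|\le|Z|$, $|T|\le|Z'|$ and*
$$F_G(Z,Z')\le C_1W\sum_{v\in U}(\phi_v(S)+\lambda)(\phi_v(T)+\lambda).$$

*The size of $G$ is polynomial in $|I|+|J|+|U|+k+1/\lambda$. All computations are deterministic and take time polynomial in this quantity and the input length.*

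## 6 Conclusions

For equal budgets, and assuming P ≠ NP, CoEM on $\mathcal U(\Delta,p)$ has a constant-factor approximation if and only if $p(\Delta-1)\le1$. Above this threshold, mutual ties, bounded degree and uniform probabilities do not improve the worst case of Pairs-Greedy.

Two questions remain open. At $p(\Delta-1)=1$ we do not know whether a constant ratio is possible when $k_b/k_r$ is unbounded. Above the threshold, Theorem 4.5 and Corollary 4.6 use unequal budgets, and we do not know whether Corollary 4.6(a) extends to equal ones.

## Broader impact

These are worst-case results, and the networks we build are large and finely tuned. They do not predict poor performance on observed social networks. They do show that a platform cannot certify the quality of greedy seeding from degree bounds and uniform probabilities alone once $p(\Delta-1)>1$.

# Supplementary material

Sections C–F use Lemma 5.3 and Theorem 5.5, which are proved independently in Sections G–K.

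## A Proof of Lemma 4.1

By monotonicity we may take $p=1/d\le1/2$. For adjacent nodes $u,v$, let $y_{uv}$ be the probability that $u\leftrightarrow S$ without using the edge $uv$.

Suppose $u\notin S$. Such a connection starts with a live edge $uw$, where $w\ne v$, and continues from $w$ without that edge. Put $x_w=p\,y_{wu}$, so that $e_1=\sum_wx_w\le1$. Harris's inequality and (1) give
$$y_{uv}\le e_1-\tfrac23e_2=e_1-\tfrac13\Big(e_1^2-\sum_wx_w^2\Big).$$
Since also $y_{uv}\le e_1$, we obtain
$$y_{uv}+\tfrac13y_{uv}^2\le\sum_{w\sim u,\,w\ne v}\Big(p\,y_{wu}+\tfrac13p^2y_{wu}^2\Big).$$
For $u\in S$, the left side equals $4/3$.

Sum over all ordered adjacent pairs. Each $y_{wu}$ occurs on the right at most $d$ times, so
$$\sum y+\tfrac13\sum y^2\le\sum y+\tfrac p3\sum y^2+\tfrac43\Delta|S|.$$
Hence $\sum y^2\le8\Delta|S|$. For $v\notin S$ we have $\pi_v(S)\le p\sum_{u\sim v}y_{uv}$. By Cauchy–Schwarz and $p\Delta\le3/2$,
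$$\sum_v\pi_v(S)^2\le|S|+8(p\Delta)^2|S|\le19|S|.\qquad\square$$

## B Proof of Theorem 4.2

Let $\nu$ be the size of a maximum matching. At most $2\Delta\nu$ nodes are non-isolated, and disjoint seed sets cannot co-expose an isolated node. With Lemma 4.1 and Cauchy–Schwarz, this gives
$$\mathrm{OPT}\le\min\{2\Delta\nu,\ 19\sqrt{k_rk_b}\}.$$
If $pd<1$, counting paths from the red seeds also gives $\mathrm{OPT}\le k_r(1+p\Delta/(1-pd))$. It therefore suffices to achieve co-exposure $\Omega(\min\{k_r,\nu\})$.

For the linear-time algorithm, compute a maximal matching and seed the two ends of as many of its edges as possible, up to $k_r$, with opposite colors. Each end is co-exposed with probability at least $p$. The total is at least $p\min\{k_r,\nu\}$.

For Pairs-Greedy, fix a maximum matching and consider any of the first $t=\min\{k_r,\lceil\nu/4\rceil\}$ steps. At least $\nu/2$ matching edges $uv$ are untouched by the current set $X$, and each is a feasible new pair. The pair $(u,v)$ co-exposes $u$ with probability at least $p$.

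If $X$ already covers every such $u$ with probability at least $p/2$, then $g(X)\ge p\nu/4$. Otherwise the step gains at least $p/2$. The final value is thus at least $\min\{p\nu/4,\,pt/2\}\ge(p/8)\min\{k_r,\nu\}$. $\square$

## C Proof of Theorem 4.3

A label-cover instance is a bipartite graph with edge set $E$, alphabets $\Sigma,\Sigma'$, and maps $\mathrm{pr}_e:\Sigma\to\Sigma'$. A labeling satisfies $e$ if $\mathrm{pr}_e$ sends the left label to the right label.

Moshkovitz and Raz [18] reduce 3SAT of size $N$, for any $\eta=\eta(N)>0$, to instances with $N^{1+o(1)}\mathrm{poly}(1/\eta)$ edges and alphabets of size $\exp(\mathrm{poly}(1/\eta))$. In the yes case some labeling satisfies every edge. In the no case every labeling satisfies at most an $\eta$ fraction.

Take $D=\lfloor(\log N)^{2\gamma}\rfloor$ and $\eta=D^{-3}$. For a small absolute $\gamma$, the reduction runs in polynomial time and $|\Sigma|^D,|\Sigma'|\le N$ for large $N$. Repeating all edges if necessary, assume $|E|>D$. Choose a prime $P\in[|E|,2|E|]$ and identify $E$ with a subset of $\mathbb F_P$.

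**The blueprint.** A *line* is one of the $P^2$ affine maps $\ell:\{1,\dots,D\}\to\mathbb F_P$. The values of a random line are uniform and pairwise independent. A *candidate* is a pair $(\ell,\sigma)$ with $\sigma\in\Sigma^D$. It proposes the label $\sigma_s$ for the left end of $\ell(s)$, whenever $\ell(s)\in E$. The sources are $K$ copies of each candidate, and both budgets equal $k=KP^2$.

A *probe* of an edge $e$ makes the following uniform choices:

1. an edge $e_1$ with the same right end as $e$;
2. an edge $e_2$ with the same left end as $e_1$;
3. an index $s\in\{1,\dots,D\}$ and a line $\ell$ with $\ell(s)=e_2$.

If $e$ is uniform in $E$, then so are $e_1$ and $e_2$.

The targets are the pairs $(e,\omega)\in E\times\Sigma'$. Such a target has one gate for each outcome of a probe of $e$, weighted by its probability. This gate has coupling $1/K$ with the copies of each $(\ell,\sigma)$ for which $\mathrm{pr}_{e_1}(\sigma_s)=\omega$. Its other couplings are zero.

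Let $\lambda=1/(D|\Sigma'|)$. If there are $n_0$ candidates, the leak is at most $(1+n_0|J|)\,n_0|J|^2/K$. A polynomial $K$ thus makes it at most $\lambda$.

**Yes case.** For each line, take all copies of one candidate that agrees with a satisfying labeling. This set $S$ has size $k$. It has $\phi_{e,\omega}(S)=1$ when $\omega$ labels the right end of $e$. Hence $\Phi(S,S)\ge|E|$.

**No case.** Let $|S|\le k$. Write $x_{\ell,\sigma}$ for the fraction of copies of $(\ell,\sigma)$ in $S$, and $x_\ell=\sum_\sigma x_{\ell,\sigma}$. Then $\mathbb E_\ell\,x_\ell\le1$. Each probe defines a vector $y\in[0,1]^{\Sigma'}$ by
$$y_\omega=\min\Big\{1,\sum_{\sigma:\ \mathrm{pr}_{e_1}(\sigma_s)=\omega}x_{\ell,\sigma}\Big\}.$$
The vector $(\phi_{e,\omega}(S))_\omega$ is the expectation of $y$ over a probe of $e$. Split it as $\phi_e'+\phi_e''$, according to whether $x_\ell\le D$ or $x_\ell>D$.

To bound $\phi'_e$, label each left vertex at random. Choose $e_2,s,\ell$ at that vertex as in a probe. If $x_\ell\le D$, select $\sigma$ with probability $x_{\ell,\sigma}/D$ and use the label $\sigma_s$. In all remaining cases use a fixed label.

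For a right vertex $w$, let $\mu_w$ be the distribution of the projected label along a random edge at $w$. If $w$ is the right end of $e$, then $\phi_e'\le D\mu_w$ coordinatewise. Labeling each $w$ independently from $\mu_w$ satisfies an expected fraction $\mathbb E_e\|\mu_w\|_2^2$ of the edges. Therefore
$$\mathbb E_e\|\phi_e'\|_2^2\le D^2\eta=1/D.$$

To bound $\phi''_e$, put $z(\ell)=\sqrt{x_\ell}\,\mathbf 1[x_\ell>D]$. Then $\mathbb Ez^2\le1$ and $\mathbb Ez\le D^{-1/2}$. Let $z_s(t)=\mathbb E[z\mid\ell(s)=t]$. Since $\|y\|_2^2\le\|y\|_1\le x_\ell$, the triangle inequality bounds $\|\phi_e''\|_2$ by the expectation of $z_s(e_2)$ over a probe of $e$.

By pairwise independence, the functions $z_s(\ell(s))-\mathbb Ez$ are projections of $z$ onto mutually orthogonal subspaces. Jensen's inequality, $P\le2|E|$, and Bessel's inequality give
$$\mathbb E_e\|\phi_e''\|_2^2\le2\,\mathbb E_s\mathbb E_{t\in\mathbb F_P}z_s(t)^2\le2\Big((\mathbb Ez)^2+\frac{\mathbb Ez^2}{D}\Big)\le\frac4D.$$
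Thus $\Phi(S,S)\le10|E|/D$. By Cauchy–Schwarz, $\Phi(S,T)\le10|E|/D$ whenever $|S|,|T|\le k$.

**The gap.** Apply Theorem 5.5, obtaining a network with $n\le N^{O(1)}$ nodes. In the yes case, $\mathrm{OPT}\ge c_1W|E|/2$ for large $N$. Part (b) of that theorem turns any solution into sets $S,T$ with
$$F_G\le C_1W\big(\Phi(S,T)+3|E|/D\big).$$
Since $(\log n)^\gamma=o(D)$, a $(\log n)^{-\gamma}$-approximation yields $\Phi(S,T)>10|E|/D$ in the yes case. This is impossible in the no case. As $\Phi$ can be evaluated exactly, we can decide 3SAT. $\square$

## D Proof of Theorem 4.4

Fix a rational constant $\eta\in(0,1]$ with $\eta^2\le c_1/2$, and let $a=\eta/(2k_b)$. Take a blueprint with $k_b$ sources, one target, and one gate of weight one, with all couplings equal to $a$. Its leak is at most $2k_ba^2=\eta a$, and $\phi(S)=a|S|$.

Apply Theorem 5.5 with $k=k_b$ and $\lambda=\eta a$. Call the network $G_0$, and put $w=Wa^2\ge1$. Then $\mathrm{OPT}\ge c_1wk_rk_b/2$, while any single pair has co-exposure at most $4C_1w$. Hence $g(X)\le4C_1wk_b$ for every feasible $X$, which proves (a).

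For (b), add $2k_b$ separate *decoys*. Each is a bulk with a pendant node attached to its root. By Lemma 5.3(b), decoys of size $O(w)$ suffice for the root and the pendant node to have co-exposure greater than $4C_1w$.

Whenever Pairs-Greedy introduces a new red seed, fewer than $2k_b$ nodes are in use, so some decoy is untouched. Its pair is feasible and gains more than any pair whose red node lies in $G_0$. Thus no red seed is ever placed in $G_0$. The co-exposed nodes lie in at most $k_r$ decoys, so their number is $O(wk_r)=O(\mathrm{OPT}/k_b)$. $\square$

## E Proof of Theorem 4.5

An instance of *two-sided coverage* has disjoint sets $V_r,V_b$ with $n$ elements in total, budgets $k_r,k_b\le n$, and $M$ items. Item $t$ is a pair of sets $R_t\subseteq V_r$ and $B_t\subseteq V_b$. The task is to choose $S\subseteq V_r$ and $T\subseteq V_b$ within the budgets so as to maximize
$$\mathrm{cov}(S,T)=|\{t:\ S\cap R_t\ne\emptyset,\ T\cap B_t\ne\emptyset\}|.$$

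**Lemma E.1.** *Two-sided coverage reduces in deterministic polynomial time to CoEM on $\mathcal U(\Delta,p)$, with $(n+M)^{O(1)}$ nodes and a constant-factor loss in the ratio. If every $R_t$ is a singleton, the red budget can be kept unchanged.*

*Proof.* Discard items with an empty side. If any remain, the optimum $o^*$ is at least one. By repeating the list we may assume that $M$ exceeds a large constant.

Choose $\zeta$ and $K_r$ with $\zeta/K_r=1/(8n^2M^5)$. In general take $\zeta=1$. In the singleton case take $K_r=1$ instead. Put
$$\xi=\frac{\zeta}{2M},\qquad\lambda=\frac\xi M,\qquad K_b=\left\lceil\frac{4n^2M^3+K_rk_r}{\lambda}\right\rceil.$$

Each item is a target with a red gate of weight $1/(2M)$ and a blue gate of weight $1/2$. The sources are as follows.

- Each $u\in V_r$ has $K_r$ copies, with coupling $\zeta/K_r$ to the red gates of the items with $u\in R_t$.
- Each $u\in V_b$ has $K_b$ copies, with coupling $1/K_b$ to the blue gates of the items with $u\in B_t$.

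Since $A\le nM$, the leak is at most $2n^2M^3(\zeta^2/K_r+1/K_b)\le\lambda$. Apply Theorem 5.5 with $k=K_bk_b$, and use the budgets $K_rk_r\le K_bk_b$.

For a set $Y$ of sources, let $x_u(Y)$ be the fraction of copies of $u$ in $Y$. Define
$$\rho_t(Y)=\min\Big\{1,\sum_{u\in R_t}x_u(Y)\Big\},\qquad\beta_t(Y)=\min\Big\{1,\sum_{u\in B_t}x_u(Y)\Big\}.$$
For both choices of $\zeta$ we have $\phi_t=\xi\rho_t+\beta_t/2$. Taking all copies of an optimal solution shows that
$$\mathrm{OPT}\ge W(c_1\xi o^*/2-\lambda^2)\ge c_1W\xi o^*/4.$$

Conversely, an $\alpha$-approximate solution gives source sets $Y,Y'$ within the budgets. The small red budget forces $\beta_t(Y)\le K_rk_r/K_b\le\lambda$. Using $M\xi\le1/2$ and $M\lambda=\xi$, we get
$$\sum_t(\phi_t(Y)+\lambda)(\phi_t(Y')+\lambda)\le\sum_t(\xi\rho_t(Y)+2\lambda)(\beta_t(Y')+2\xi)\le\xi\Big(5+\sum_t\rho_t(Y)\beta_t(Y')\Big).$$
Hence $\sum_t\rho_t(Y)\beta_t(Y')\ge c\alpha o^*-5$.

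Form $S$ by $k_r$ independent draws, each selecting $u\in V_r$ with probability $x_u(Y)/k_r$ and nothing otherwise. Form $T$ from $Y'$ in the same way, with $k_b$ draws from $V_b$. Item $t$ is covered with probability at least $\rho_t(Y)\beta_t(Y')/4$. The method of conditional expectations makes this rounding deterministic. The better of the rounded solution and a pair covering one item has value at least
$$\max\{1,(c\alpha o^*-5)/4\}\ge c\alpha o^*/9.\qquad\square$$

Now take a general CoEM instance, and let $p^*>0$ be its largest probability. Seeding the ends of the corresponding arc gives $\mathrm{OPT}\ge p^*$.

Split the nodes uniformly at random into $V_r$ and $V_b$. In any outcome, a node co-exposed by an optimal solution is reached by some red seed and a different blue seed. Both land on the correct side with probability $1/4$. The restricted solution thus has expected value at least $\mathrm{OPT}/4$, and never more than OPT. With probability at least $1/7$, its value is at least $\mathrm{OPT}/8$.

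We obtain the items by reverse-reachable sampling [5, 24]. Let $\mathcal L$ be the event that some colored arc is live. Disjoint seed sets co-expose nobody outside $\mathcal L$, and $\Pr[\mathcal L]\le2n^2p^*$.

Sample a uniform node $v$ and an outcome conditioned on $\mathcal L$. The latter is done by first sampling the index of the first live arc. Let $R_t$ consist of the nodes of $V_r$ that reach $v$ in red, and $B_t$ of the nodes of $V_b$ that reach $v$ in blue. Then $(S,T)$ covers this item with probability $F(S,T)/(n\Pr[\mathcal L])$, and $\mathrm{OPT}/(n\Pr[\mathcal L])\ge1/(2n^3)$.

There are at most $2^n$ pairs $(S,T)$. By Hoeffding's inequality, $M=O(n^{11})$ samples suffice to ensure, with probability at least $0.99$, that all of them satisfy
$$\Big|\frac{n\Pr[\mathcal L]}{M}\,\mathrm{cov}(S,T)-F(S,T)\Big|\le\frac{\mathrm{OPT}}{100n^2}.$$

Apply Lemma E.1 and the assumed algorithm. Return the result or the best single pair, whichever covers more items. The best pair has value at least $o^*/n^2$.

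With probability at least $1/8$, both the split and the sample succeed. The rescaled coverage of the output is then at least $\max\{c\,\alpha(n^C),n^{-2}\}\,\mathrm{OPT}/9$. The estimation error is less than a tenth of this quantity, so the output has co-exposure $\Omega(\alpha(n^C))\,\mathrm{OPT}$. $\square$

## F Proof of Corollary 4.6

Densest $k$-Subgraph asks for $k\ge2$ vertices spanning as many edges as possible. Let $V_r,V_b$ be two copies of the vertex set, let both budgets be $k$, and create an item $(\{u\},\{v\})$ for every ordered adjacent pair. The coverage optimum is at least the subgraph optimum.

Conversely, a solution of value $x$ gives at most $2k$ vertices spanning at least $x/2$ edges. Repeatedly deleting a vertex of minimum degree leaves at most $k$ vertices and at least $x/12$ edges. By the singleton case of Lemma E.1, Densest $k$-Subgraph therefore reduces deterministically to CoEM on $\mathcal U(\Delta,p)$, with polynomial size, constant loss, and $k_r=k$.

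Under the Satisfiability Hypothesis, Densest $k$-Subgraph on $N$ vertices has no polynomial-time approximation within a factor $2^{(\log N)^{1-\eta}}$, for any $\eta>0$. This is a 2026 theorem of Manurangsi, stated in [16, Section 5]. Decreasing $\eta$ absorbs the polynomial change in size, which proves (a).

Under the Strongish Planted Clique Hypothesis, it has no polynomial-time approximation within a factor $o(k)$ [15, Theorem 2]. This proves (b). $\square$

## G Proof of Lemma 5.1

(a) Let $q=(1+\epsilon)/m$, and let $\mu$ be the probability in question. A node is connected to a mark only if it is marked, or has a live edge to a node that is connected to a mark without it. Harris's inequality gives $\mu\le h+1-(1-q\mu)^m$.

Apply (1) with $e_1=(1+\epsilon)\mu\le3/2$ and $e_2\ge2\mu^2/5$. We obtain $\mu\le h+(1+\epsilon)\mu-\mu^2/5$. Thus $\mu^2\le5\epsilon\mu+5\epsilon^2$, which implies $\mu\le6\epsilon$.

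(b) Let $s=\epsilon^{-2}$ and $h=\epsilon^2$. A component with at least $s$ nodes contains a mark with probability at least $1-1/e$. By (a), a given node lies in such a component with probability at most $10\epsilon$.

Explore the component of a node $y$ one edge at a time, stopping when it is exhausted or $s$ nodes have been found. Let $Y$ be the set found, and let $y'$ be an independent uniform node. Then $\Pr[y'\in Y]\le s/m=\epsilon^3$.

If $y'\notin Y$, then $y\leftrightarrow y'$ requires $|Y|=s$, which has probability at most $10\epsilon$. Condition on such an exploration. The edges outside $Y$ are unrevealed, and the edges leaving $Y$ are unrevealed or dead. The component of $y'$ outside $Y$ has at least $s$ nodes with probability at most $10\epsilon$. If it is smaller, it has a live edge to $Y$ with probability at most $s^2q\le2\epsilon$. Hence
$$\chi/m\le\epsilon^3+10\epsilon\cdot12\epsilon\le125\epsilon^2.$$

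(c) If $\epsilon\to0$ and $\epsilon^3m\to\infty$, the largest component of $G(m,(1+\epsilon)/m)$ has $(2+o(1))\epsilon m$ nodes with probability tending to one [4, 13]. Here $\epsilon^3m=\epsilon^{-2}$. $\square$

## H Proof of Lemma 5.2

(a) By Lemma 5.1(c) and symmetry, $z$ lies in a component of $Q_v$ with at least $\epsilon m$ nodes with probability at least $\epsilon/2$. Condition on this component, and consider a gate $j\in J_v$.

With probability at least $1/2$, the hub $Q_j$ has a component with at least $\epsilon m$ nodes. Given this, a live bridge joins the two components with probability at least $\kappa\delta_j/2$. Independently, the component of $Q_j$ has a live edge to $S$ with probability at least $\min\{1,\sum_{i\in S}a_{ij}\}/2$. These trials are independent for different gates. Therefore
$$\pi_z(S)\ge\frac\epsilon2\big(1-e^{-\kappa\phi_v(S)/8}\big)\ge\frac{\kappa\epsilon}{32}\phi_v(S).$$

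(b) Let $H^\circ$ be $H$ with the sources deleted, and write $\tau(y,y')$ for the probability of a live connection in $H^\circ$. The expected number of live bridges at any node is at most $\kappa/(\epsilon^2m)$. A simple path with $t$ bridges consists of those bridges and $t+1$ edge-disjoint segments inside hubs. By the BK inequality and Lemma 5.1(b),
$$\sum_{y'}\tau(y,y')\le\sum_{t\ge0}\chi\Big(\frac{\kappa\chi}{\epsilon^2m}\Big)^t\le2\chi\le250\epsilon^2m.\tag{2}$$

If $z\leftrightarrow Z$, take a shortest live path from $z$ to $Z$. There are three cases.

*The path contains no source.* It ends at a seed $u\ne z$ in $H^\circ$. The nodes of $Q_v\setminus\{u\}$ are symmetric, so (2) gives $\tau(u,z)\le2\chi/(m-1)\le500\epsilon^2$. This case has probability at most $1000k\epsilon^2\le500\epsilon\lambda$.

*The first source on the path is its last node.* The last bridge of the path enters some $Q_j$ with $j\in J_v$. Mark the nodes of $Q_j$ that have a live edge to $Z\cap I$. The marks are independent and have a common probability
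$$h_j\le\frac{1}{\epsilon m}\sum_{i\in Z\cap I}a_{ij}\le2k\epsilon^4\le\epsilon^2.$$
By Lemma 5.1, a given node of $Q_j$ is connected inside $Q_j$ to a mark with probability
$$\mu_j\le\min\{6\epsilon,\chi h_j\}\le125\epsilon\min\Big\{1,\sum_{i\in Z\cap I}a_{ij}\Big\}.$$
Split the path at its last bridge. By the BK inequality and (2), this case has probability at most
$$\sum_{j\in J_v}2\chi\cdot\frac{\kappa\delta_j}{\epsilon^2m}\cdot\mu_j\le125\epsilon\,\phi_v(Z\cap I).$$

*The first source $i$ is not the last node.* Every edge at $i$ has probability at most $a_i/(\epsilon m)$. By (2), the union bound for the part of the path from $z$ to $i$ is at most $250\epsilon a_i$.

After $i$, the path takes an edge to a node $y$ and runs inside $H^\circ$ to a node $y'$. This node either is a seed or has a live edge to another source. Let $w(y')$ be $\mathbf 1[y'\in Z]$ plus the sum of the probabilities of the source edges at $y'$. Then $\sum_{y'}w(y')\le2k+A/\epsilon$. The union bound for this second part is at most
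$$\frac{a_i}{\epsilon m}\sum_{y,y'}\tau(y,y')\,w(y')\le250a_i(2k\epsilon+A)\le250a_i(1+A).$$
All these pieces are edge-disjoint. By the BK inequality, this case has probability at most $250^2\epsilon(1+A)\sum_ia_i^2\le250^2\epsilon\lambda$.

Adding the three bounds proves (b). $\square$

## I Proof of Lemma 5.3

We start with a second-moment bound for trees, following [14].

**Lemma I.1.** *Consider a complete $d$-ary tree of depth $s$ with independent edges. Suppose every node at depth $j$ is reached from the root with probability at least $p_0\rho^j$, where $d\rho>1$. Let $Y$ be a set of at least $\beta d^s$ leaves. With probability at least $c_0=c_0(d,\rho,p_0,\beta)>0$, some leaf of $Y$ is reached. If all edges have probability $\rho$, then with probability at least $c_0$ at least $\beta(d\rho)^s/2$ leaves of $Y$ are reached.*

*Proof.* Let $r(u)$ be the probability that $u$ is reached, and put
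$$X=d^{-s}\sum_{u\in Y}\frac{\mathbf 1[u\text{ is reached}]}{r(u)}.$$
Then $\mathbb EX\ge\beta$. Two leaves with last common ancestor $w$ contribute $d^{-2s}/r(w)$ to $\mathbb EX^2$. At most $d^{2s-j}$ ordered pairs have that ancestor at depth $j$. Thus $\mathbb EX^2\le p_0^{-1}\sum_{j\ge0}(d\rho)^{-j}$. The Paley–Zygmund inequality gives $\Pr[X\ge\beta/2]\ge c_0$, which implies both claims. $\square$

**The core.** Fix $p'<p$ and an integer $R\ge1$ with $d\,(p')^{1+1/R}>1$.

Paredes [19, Theorem 1.12] constructs, in deterministic polynomial time, $\Delta$-regular graphs on $(1+o(1))N$ nodes with girth tending to infinity and second eigenvalue at most $2\sqrt{\Delta-1}+0.1<\Delta$. In particular, their edge expansion is bounded below by a positive constant.

Take such a graph with $\Theta(L)$ nodes, large enough to choose greedily $L$ edges at mutual distance at least $R$. Subdivide each chosen edge once. The new nodes are the terminals.

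Expose the live edges in two independent rounds, with probabilities $p'$ and $p''$, where $(1-p')(1-p'')=1-p$. Call a first-round component *big* if it has at least $s$ nodes, where $s$ is a constant chosen below.

For large $L$, the girth exceeds $2s+2$. On one side of each terminal there is then a subdivided $d$-ary tree of depth $s$. A path to depth $j$ in this tree has at most $j+j/R+1$ edges. By Lemma I.1, the terminal lies in a big component with probability at least some $\theta>0$ that is independent of $s$.

This event depends only on the edges within distance $s$ of the terminal. By the bounded-differences inequality, at least $\theta L/2$ terminals lie in big components, except with probability $e^{-c(s)L}$. Condition on such a first round.

Put $a=\theta L/6$, and suppose no final component contains $a$ of these terminals. Then the big components can be split into two groups, each with at least $a$ terminals, that are not joined by a live path. There are at most $2^{CL/s}$ possible splits.

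Fix a split. Every cut separating its two terminal sets has $\Omega(a)$ edges. Indeed, distinct terminals have disjoint neighborhoods. So a cut with fewer than $a/2$ edges leaves at least $a/2$ original nodes on each side, and expansion applies.

By Menger's theorem, there are $\Omega(L)$ edge-disjoint paths between the two sets. The graph has $O(L)$ edges, so half of these paths have length at most a constant independent of $s$. The probability that none is entirely live in the second round is at most $e^{-c'L}$, with $c'$ independent of $s$.

Choose $s$ so that $2^{CL/s}\le e^{c'L/2}$. A union bound proves (a) for a sufficiently small $\beta$.

**The bulk.** Take a core and a complete $d$-ary tree with root $o$ and $L$ leaves. Join the leaves to the terminals by a perfect matching. By (a) and Lemma I.1, the root is connected to at least $\beta L$ terminals with constant probability. Thus $\Pr[u\leftrightarrow o]$ sums to $\Omega(L)$ over the $L$ terminals $u$. Cauchy–Schwarz gives (b). $\square$

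## J Proof of Lemma 5.4

Let $q_{xy}$ denote the probabilities of $H$, and put $\eta=1/(4N^3)$.

**Ports.** A *port* is a complete $d$-ary tree of depth $h$. It is *alive* if its root is connected inside it to a leaf. This has probability $\theta_h$, where $\theta_0=1$ and $1-\theta_{h+1}=(1-p\theta_h)^d$. Since $pd>1$, all $\theta_h$ are at least a constant $\theta>0$.

**Connectors.** Let $\ell$ be the least integer with $p^\ell\le\eta$. A *connector* for an edge $xy$ consists of a port belonging to $x$, a port belonging to $y$, and a path of length $\ell$ between their roots. It is *live* if both ports are alive and the path is live. This has probability exactly $\omega=\theta_h^2p^\ell\le\eta$.

Give $xy$ the largest number $t$ of connectors for which $\tilde q_{xy}=1-(1-\omega)^t$ is at most $q_{xy}$. Then
$$q_{xy}-\eta\le\tilde q_{xy}\le q_{xy},\qquad t\le1/\omega\le1/(\theta^2p\eta),$$
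where the second bound uses $q_{xy}\le1/2$. Give each node $x$ three further ports, with roots $x^r,x^b,x^o$. The total number of ports is at most some $P_0=N^{O(1)}$ that does not depend on $h$.

**Blocks.** Each node $x$ receives a core with $L$ terminals, connected to its ports as follows.

- Every leaf of every port of $x$ is the root of a *feeder*, a complete $d$-ary tree whose $L$ leaves are labeled by the terminals.
- Every terminal is joined by an edge to the root of its own *collector*, a balanced binary tree with one leaf for each feeder of $x$.
- Each collector leaf is joined by an edge to the leaf of the corresponding feeder that carries the terminal's label.

The *block* of $x$ consists of its core, feeders and collectors. All degrees are at most $\Delta$.

We choose $h$ and $L$ so that the following event $\mathcal G$ has probability at least $1-\eta$: every core has a component containing at least $\beta L$ terminals, and the root of every alive port is connected to one fixed such component in its block.

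First expose the cores. The required components exist except with probability $Ne^{-\beta L}$. Fix one in each core. Call a feeder *rich* if its root reaches at least $L_1=(\beta/2)L^{\log_d(pd)}$ leaves whose terminals lie in that component. By Lemma I.1, feeders are rich independently, each with probability at least a constant $c_0\in(0,1)$.

Let $\Gamma(x)=(1-p+px)^d$, and let $\Gamma_h$ be its $h$-fold iterate. This is the generating function of the number of leaves reached in a port. The probability that a port is alive but reaches no rich feeder is therefore at most $\Gamma_h(1-c_0)-\Gamma_h(0)$.

Both terms converge to the unique fixed point of $\Gamma$ in $[0,1)$. By strict convexity, the derivative there is less than one, so the convergence is geometric. Thus some $h=O(\log N)$ makes the difference at most $\eta/(3P_0)$. The total number $P\le P_0d^h$ of feeders is then polynomial in $N$.

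Finally expose the collectors and their attaching edges. The path from a feeder leaf to its terminal has $O(\log P)$ edges, so it is live with probability at least $P^{-C}$. For one feeder, these paths use distinct collectors and are independent. A rich feeder therefore fails to connect to the chosen component with probability at most $\exp(-L_1P^{-C})$.

Since $\log_d(pd)>0$, a polynomial $L$ makes both $Ne^{-\beta L}$ and $P\exp(-L_1P^{-C})$ at most $\eta/3$. Hence $\Pr[\mathcal G]\ge1-\eta$.

**Bulks.** Let $n_0$ be the number of nodes built so far, and let $L'$ be the least power of $d$ with $L'\ge n_0$. For each $z\in\mathcal A$, add a bulk with parameter $L'$ and join its root to $z^o$. This completes $G$. The number $\theta_h$ has $O(d^h)$ bits, so the whole construction takes deterministic polynomial time.

**Proof of (a).** Couple the live connectors with percolation on $H$ so that the resulting edge sets agree except with probability $N^2\eta$. Suppose $z$ is connected to $S$ through live connectors, and fix a node $x\in S$ to which it is connected. Independently of the connectors, the ports at $x^r$ and $z^o$ are both alive with probability at least $\theta^2$. On $\mathcal G$, their roots are then connected in $G$. Hence
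$$\Pr_G[z^o\leftrightarrow S^r]\ge\theta^2\pi_z(S)-2N^2\eta,$$
and the same holds for $T^b$.

The edges of a bulk are independent of the rest of the network. By Lemma 5.3(b), the bulk of $z$ contributes at least
$$cL'\big(\theta^4\pi_z(S)\pi_z(T)-4N^2\eta\big)$$
to $F_G(S^r,T^b)$, where we may take $c\le1$. Summing over $z$ and using $4N^3\eta=1$ proves (a).

**Proof of (b).** For each $x$, contract its block, its three further ports, and its bulk if it has one, into a single node. Assign $x$ to all the contracted nodes. Every remaining node lies inside a connector of some edge $xy$; assign both $x$ and $y$ to it.

Contraction can only create connections. A live path crosses a connector only if the connector is live. The connections among the contracted nodes are thus those of percolation on $H$ with probabilities $\tilde q_{xy}\le q_{xy}$.

Consequently, $Z$ reaches any given node in the bulk of $z$ with probability at most $\pi_z(\bar Z)$. Each bulk has $O(L')$ nodes, and the other nodes number $n_0\le L'$. This proves (b). $\square$

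## K Proof of Theorem 5.5

Let $1/\epsilon=\lceil\max\{1/\epsilon_0,\,2k/\lambda\}\rceil$, and build $H$ as in Section 5. All its probabilities are at most $1/2$. Apply Lemma 5.4 with $\mathcal A=\bigcup_{v\in U}Q_v$, and set $W=L'\epsilon^2m$. We have
$$\epsilon^2m\lambda^2=\epsilon^{-3}\lambda^2\ge4k,\qquad\text{so}\qquad W\lambda^2\ge4kL'.\tag{3}$$

Lemma 5.2(a) gives $F_H(S,T)\ge c\,\epsilon^2m\,\Phi(S,T)$. With Lemma 5.4(a) and (3), this proves (a) for $Z=S^r$ and $Z'=T^b$.

For (b), put $S=\bar Z\cap I$ and $T=\bar Z'\cap I$. No two sources are adjacent in $H$, so $|S|\le|Z|$ and $|T|\le|Z'|$. Also $|\bar Z|,|\bar Z'|\le2k$. Apply Lemma 5.2(b) to the nodes of $\mathcal A$ outside $\bar Z\cup\bar Z'$, and bound the contribution of each other node by one. This gives
$$F_H(\bar Z,\bar Z')\le C\epsilon^2m\sum_{v\in U}(\phi_v(S)+\lambda)(\phi_v(T)+\lambda)+4k.$$
The sum is at least $\lambda^2$. By (3), it absorbs both the term $4k$ and the additive term in Lemma 5.4(b), at the cost of a larger constant. This proves (b). $\square$
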